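# The Memory Cost of Ahead-of-Time Scheduling at Maximum Logical Concurrency

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nimble execution engine reserves GPU memory ahead of time and lets all independent operators run concurrently. Each feature alone costs little memory: for a fixed execution order, static addresses need at most three times the peak live size. We ask what the two cost together. Let $W$ be the memory that would suffice if tensors could be stored non-contiguously. For power-of-two sizes up to $R$, we show that the worst-case overhead over $W$ is exactly $1+\frac12\log_2R$. This is also the classical overhead of an online allocator, which knows nothing about the future. With $k$ distinct sizes, the worst-case overhead is exactly $k$. For arbitrary sizes with total $V$, memory $12\sqrt{VW}$ always suffices, and this is tight up to the constant. Finally, approximating the smallest reservation within any constant factor is NP-hard.

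## 1 Introduction

Nimble, by Kwon, Yu, Jeong and Chun [1], accelerates static neural networks with two techniques. *Ahead-of-time (AoT) scheduling* records GPU tasks together with the addresses of their tensors and replays the record on every input. *Multi-stream execution* assigns operators to streams with *maximum logical concurrency*, so that only the computation graph constrains the order of execution.

Kwon et al. minimize the number of synchronizations under this requirement. We study a resource that they do not analyze: the reserved memory. Recorded addresses must be safe in every order in which the streams may advance. How large does this force the reservation to be?

Two special cases suggest a small answer. If all tensors have the same size, Dilworth's theorem [2] gives a reservation with no fragmentation. If the execution order is fixed, fragmentation costs at most a factor of three [3]. For the general case, the guarantee we know of is logarithmic and comes from giving each size class its own region [4].

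We show that the general case differs from both special cases.

- **Tensor sizes.** We determine the exact worst-case overhead for every set of sizes in which each size divides the next. It is unbounded as the set grows.
- **Depth.** Every network fits in twelve times the geometric mean of its fragmentation-free footprint and its footprint without reuse. The worst-case overhead at depth $D$ is $\Theta(\sqrt D)$.
- **Computation.** Unless P = NP, no polynomial-time planner is within a constant factor of optimal. For a fixed execution order, a factor of $2+\varepsilon$ is achievable [5].

The results apply to any planner that fixes addresses without restricting concurrency.

## 2 Background

**Tensor Lifetimes on Multiple Streams.** A computation graph is a finite DAG of operators. A tensor $x$ has a positive rational size $s(x)$, one producer, and one or more readers, which are successors of the producer. Edges that carry no data are allowed. A tensor is live from the start of its producer until all its readers have finished.

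Write $x\prec y$ if every reader of $x$ is a proper ancestor of the producer of $y$. This defines a partial order $P$ on the tensors. Under maximum logical concurrency, two tensors have disjoint lifetimes in all executions exactly when they are comparable.

Every weighted partial order arises in this way. Give each $x$ a private producer and a private reader, and add an edge from the reader of $x$ to the producer of $y$ whenever $x\prec y$. We therefore work with partial orders.

**Memory Plans.** A *plan of length $M$* gives each tensor a half-open interval $I(x)\subseteq[0,M)$ of length $s(x)$, with disjoint intervals for incomparable tensors. The left endpoint of $I(x)$ is the *offset* of $x$. We use the following notation.

- $\operatorname{mem}(P)$ is the minimum length of a plan.
- The *load* $W$ is the largest total size of an antichain.
- The *volume* $V$ is the total size of all $n$ tensors.
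- The *depth* $D$ is the largest number of tensors in a chain.

The *overhead* is $\operatorname{mem}(P)/W$. Since $P$ is a union of $D$ antichains, $V\le DW$. In graph terms, $\operatorname{mem}(P)$ and $W$ are the interval chromatic number and the weighted clique number of a cocomparability graph.

## 3 Motivation

**The Overhead Measures Fragmentation Alone.** Scale the sizes to integers and replace each $x$ by $s(x)$ incomparable unit copies. Dilworth's theorem covers the result by $W$ chains. Hence $W$ is exactly what a static plan would need if tensors could be scattered.

When each tensor has one reader, $W$ is also the largest live size in any execution. To make an antichain live, finish exactly the proper ancestors of its producers, and then start the remaining producers.

**Unique Paths Prevent Reuse.** Suppose that a tensor $x$ of size 100 is split into unit pieces, and that a later tensor $y$ of size 100 depends on only one of them. If $x$ and $y$ share an interval, the other 99 pieces cannot be stored there, because they may still be live when $y$ is written. When paths are unique, memory that repeatedly serves large tensors is thus almost useless for small ones.

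## 4 Planner Design

We give two planners. The first exploits a limited range of sizes, and the second a limited volume.

### 4.1 Fixed Buffers

For a set $S=\{s_1<\dots<s_k\}$ of positive integers, put $s_0=0$ and

$$\rho(S)=\sum_{i=1}^k\frac{s_i-s_{i-1}}{s_i}.$$

Call $S$ *divisible* if each $s_i$ divides $s_{i+1}$. The first planner cuts memory into fixed buffers, each serving one chain. It chooses the chains so that large buffers also do their share of the work on small tensors.

**Theorem 1.** *If all sizes lie in a divisible set $S$, then $\operatorname{mem}(P)\le\rho(S)W$. If all sizes lie in $[1,R]$, then $\operatorname{mem}(P)\le(1+\log_2R)W$.*

Giving private space to the tensors smaller than $W/n$ shows that $\operatorname{mem}(P)\le(2+\log_2n)W$ always holds.

### 4.2 Monotone Decomposition Algorithm

**Goal of the Algorithm.** We want a guarantee that does not depend on the range of sizes. Call a weighted order *monotone* if sizes never increase along the order, or never decrease along it. Such orders turn out to have constant overhead, and the algorithm reduces the general case to them.

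> **Algorithm 1: Monotone decomposition.**
>
> **Input:** A weighted order $P$ with load $W$ and volume $V$.
>
> **Output:** A plan for $P$.
>
> **Step 1.** Define $x\lhd y$ to mean that $x\prec y$ and $s(x)\ge s(y)$.
>
> **Step 2.** While the remaining tensors contain a $\lhd$-antichain of total size greater than $\sqrt{VW}$, remove it.
>
> **Step 3.** Apply Theorem 2 to each removed set, ordered by $\prec$.
>
> **Step 4.** Apply Theorem 2 to the remainder, ordered by $\lhd$.
>
> **Step 5.** Concatenate the plans.

Its guarantee is given by the following theorems. Theorems 1 and 2 are proved in Appendix A.

**Theorem 2.** *A monotone order of load $W$ has a plan of length at most $6W$.*

**Theorem 3.** *Every weighted order satisfies $\operatorname{mem}(P)\le12\sqrt{VW}\le12\sqrt D\,W$.*

***Proof of Theorem 3.*** The relation $\lhd$ is a partial order. Step 2 removes at most $\sqrt{V/W}$ sets. Within each of them, $x\prec y$ implies $s(x)<s(y)$, so each needs at most $6W$. The remainder is monotone under $\lhd$ and has $\lhd$-load at most $\sqrt{VW}$, so it needs at most $6\sqrt{VW}$. A plan for $\lhd$ is also a plan for $\prec$. Adding the lengths proves the first inequality, and $V\le DW$ gives the second. ∎

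## 5 Worst-Case Evaluation

**Setup.** We evaluate the planners on *window networks*, which generalize butterfly and de Bruijn networks. Give each integer coordinate a finite alphabet. Let $J_1,\dots,J_m$ be intervals of coordinates whose left and right ends are nondecreasing, with $\min J_m\le\max J_1+1$.

Layer $t$ has one tensor for each word on $J_t$. These tensors have equal sizes summing to $W$. An arc joins two words in consecutive layers if they agree on their common coordinates, and $\prec$ is reachability.

The load is $W$. Indeed, a uniformly random word on all coordinates determines a chain that contains each $x$ with probability $s(x)/W$, and a chain meets an antichain at most once.

Paths are unique. Along a path, a coordinate keeps its letter while it stays in the window, and $J_r\subseteq J_t\cup J_{t'}$ for $t<r<t'$. So the ends of a path determine the rest.

The next theorem, proved in Appendix B, makes the observation of Section 3 quantitative. It assumes nothing about alignment.

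**Theorem 4.** *Let $P$ be the reachability order of a layered DAG with at most one path between any two vertices. Suppose that its layers form $T$ consecutive rounds, and that for each $s\in S$ every round has a layer of $W/s$ tensors of size $s$. Then, for $0<\varepsilon<1$,*

$$\frac{W}{\operatorname{mem}(P)}\le\frac1{(1-\varepsilon)\rho(S)}+\frac2{\varepsilon T}.$$

### 5.1 Impact of Tensor Sizes

**Theorem 5.** *The supremum of the overhead is as follows.*

| Permitted sizes | Supremum of $\operatorname{mem}(P)/W$ |
|---|---|
| A divisible set $S$ | $\rho(S)$ |
| $1,2,4,\dots,R$ | $1+\frac12\log_2R$ |
| Any $k$ distinct sizes | $k$ |
| $1,2,3,\dots,R$ | between $\sum_{i\le R}1/i$ and $1+\log_2R$ |

***Proof of Theorem 5.*** Take any $S=\{s_1<\dots<s_k\}$ and $T\ge2$. Put $m=kT$ and $J_t=[t+1,t+m-1]$. Give coordinate $i$ an alphabet of size $s_i$, with indices reduced modulo $k$ to $\{1,\dots,k\}$. With $W=(s_1\cdots s_k)^T$, the tensors of layer $t$ have size $s_t$. Letting $T\to\infty$ and then $\varepsilon\to0$ in Theorem 4 shows that the supremum is at least $\rho(S)$.

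Together with Theorem 1, this proves rows one, two and four. For row three, Dilworth's theorem packs each size class into length $W$, while $\rho(\{1,q,\dots,q^{k-1}\})\to k$ as $q\to\infty$. ∎

### 5.2 Impact of Depth

**Theorem 6.** *For every integer $\ell\ge1$ there is an order of depth $D=2\ell(\ell+2)\le2\log_2n$ with*

$$\operatorname{mem}(P)\ge\tfrac1{12}\sqrt{VW}=\tfrac1{12}\sqrt D\,W
\qquad\text{and}\qquad
\operatorname{mem}(P)\ge\tfrac18\sqrt{\log_2n}\;W.$$

***Proof of Theorem 6.*** Use binary alphabets, $T=\ell+2$ and $J_1=[1,\ell T]$. Advance the right end of the window $\ell$ times, then the left end $\ell$ times, one step per layer. Repeat until there are $D=2\ell T$ layers.

With $W=2^{\ell T+\ell}$, each round of $2\ell$ layers contains all sizes in $S=\{1,2,4,\dots,2^\ell\}$, and $\rho(S)=T/2$. Theorem 4 with $\varepsilon=1/2$ gives $\operatorname{mem}(P)\ge TW/8$. The claims follow from $V=DW$, $D\le2T^2$ and $2^{\ell T}\le n\le DW\le2^{T^2}$. ∎

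Thus Theorem 3 is tight up to the constant. Among networks of depth at most $2\log_2 n$, the worst overhead is $\Theta(\sqrt{\log n})$.

This example needs no data-free edges. Each transition either splits tensors in half or concatenates them in pairs. If it is implemented by those operators, the inputs and outputs of an operator become incomparable. This cannot shorten a plan. It at most doubles the load, since the orders on the even layers and on the odd layers are unchanged. Splits and concatenations alone therefore force unbounded overhead.

### 5.3 Cost of Finding a Good Plan

One might still hope to find a short plan whenever one exists. Appendix C rules this out unless P = NP.

**Theorem 7.** *For every constant $C>1$, it is NP-hard to distinguish weighted orders with $\operatorname{mem}(P)=W=1$ from those with $\operatorname{mem}(P)\ge C$.*

## 6 Related Works

Several works plan memory for parallel executions. Desnos et al. [6] use the maximum-weight clique of a memory exclusion graph as a lower bound, and Lamprou et al. [7] build a static allocator for multi-stream deep learning. Marchal et al. [8] compute the peak memory over all parallel schedules, without assigning addresses. Our results determine how far such bounds can be from achievable.

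With a fixed execution order, the problem is offline dynamic storage allocation [3, 5]. For deterministic online allocation with power-of-two sizes, Robson [9] obtained the factor $1+\frac12\log_2R$, up to an additive term depending only on $R$. Bender et al. [10] recently showed that randomized online allocators also need logarithmic overhead. These lower bounds hide future requests, whereas our planner sees the whole graph. Pemmaraju et al. [4] use size classes for an $O(\log n)$ bound on chordal graphs, by an argument that also covers our orders.

Our proofs borrow several ideas. Rounding flows at successively doubled scales comes from unsplittable flow [11], and grouping items into boxes from [5]. Algorithm 1 is a weighted form of the Erdős–Szekeres argument [12]. The reduction uses partition systems in the style of Feige [13]. Separating intended paths from accidental ones follows hardness proofs for congestion [14, 15].

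## 7 Conclusion

Fixed addresses and maximum logical concurrency together cause unbounded fragmentation. We determined it exactly for divisible sizes, and up to a constant in terms of volume or depth. We also showed that the best plan is NP-hard to approximate within any constant.

Two gaps remain. For unrestricted depth, the worst overhead on $n$ tensors lies between $\Omega(\sqrt{\log n})$ and $O(\log n)$. For sizes $1,\dots,R$ it is $\Theta(\log R)$, but we do not know the leading constant.

## Broader Impact

This work is theoretical, and its worst-case networks are synthetic. It limits what a planner can guarantee, and does not show that current models suffer such overheads.

## Appendix A: Proofs on the Planners

**Problem Setting.** Form a network with an arc $x\to y$ whenever $x\prec y$, an arc from a source to every tensor, and an arc from every tensor to a sink. Source–sink paths are chains. For a flow $f$, let $|f|$ be its value and $f(x)$ the flow through $x$. By Section 3, there is a flow of value $W$ with $f(x)\ge s(x)$ for all $x$. It can be taken integral if the sizes are integers.

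**Lemma 1.** *For every flow $f$ there is an integral flow $g$ with $|g|\le|f|$ whose amount on each arc and each tensor is that of $f$, rounded up or down.*

***Proof of Lemma 1.*** Split each tensor into two nodes joined by an arc. The flows lying between the floor and the ceiling of $f$ on every arc form an integral polytope containing $f$. Take a vertex of minimum value. ∎

### A.1 Proof of Theorem 1

Let $t_1,\dots,t_k$ be positive integers, each dividing the next, and let $0=c_0\le c_1\le\dots\le c_k$. Suppose that every tensor satisfies $t_i\le s(x)\le c_i$ for some $i$.

Use Lemma 1 to round $f/t_1$ to $F_1$, and inductively to round $(t_i/t_{i+1})F_i$ to $F_{i+1}$. Put $F_{k+1}=0$. Then

$$|F_i|\le W/t_i,\qquad F_i(x)\ge\lfloor s(x)/t_i\rfloor,\qquad F_{i+1}\le F_i\ \text{ on every arc}.$$

Decompose the integral flow $F_j-F_{j+1}$ into paths, and give each path its own buffer of length $c_j$. A tensor with $t_i\le s(x)\le c_i$ has $F_i(x)\ge1$, so it lies on a path of some index $j\ge i$. Store it in that path's buffer. This is a plan of length

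$$\sum_jc_j\bigl(|F_j|-|F_{j+1}|\bigr)=\sum_j(c_j-c_{j-1})|F_j|\le W\sum_j\frac{c_j-c_{j-1}}{t_j}.$$

For the first claim, take $t_j=c_j=s_j$. For the second, take $k=\lfloor\log_2R\rfloor+1$, $t_j=2^{j-1}$ and $c_j=\min(2^j,R)$. The last sum is then $k-1+z$, where $z=R/2^{k-1}\in[1,2)$. Since $z\le1+\log_2z$, it is at most $1+\log_2R$. ∎

### A.2 Proof of Theorem 2

Reversing the order does not change its plans, so assume that $x\prec y$ implies $s(x)\ge s(y)$. Scale the sizes to integers and round them up to powers of two. The order remains monotone, with load $W'\le2W$. We build a plan of length $3W'$.

A *box* $B$ has a power-of-two length $|B|$, a set of tensors validly placed within that length, and a possibly empty chain called its *route*. The *traffic* $\tau(x)$ is the total length of the boxes whose routes contain $x$.

We proceed in stages $q=1,2,4,\dots$. Before stage $q$, the following hold.

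1. The boxes have lengths at most $q$, summing to $3W'$. They hold exactly the tensors of size less than $q$.
2. Routes contain only tensors of size at least $q$. Each tensor on the route of a box precedes each tensor held in that box.
3. If $s(x)\ge q$, then $\tau(x)\ge3s(x)-q$.

Initially there are $3W'$ empty unit boxes, whose routes decompose the integral flow $3f$. Each stage has three steps.

*Merging.* Call the current boxes *old*. Visit the tensors of size $q$ in reverse topological order. At $x$, repeat the following while the unmerged old boxes routed through $x$ have total length at least $q$.

Choose some of them of total length exactly $q$. This is possible because their lengths are powers of two not exceeding $q$. Concatenate them into a *new box anchored at $x$*. For each constituent $B$, record its route up to and including $x$ as a source–sink path of weight $|B|/q$.

Let $g$ be the sum of all recorded paths. We claim that $g(y)\ge1$ whenever $s(y)=q$. By (3), old boxes of total length at least $2q$ are routed through $y$. Less than $q$ of this length is unmerged after the visit to $y$. The rest was merged at $y$ or at a successor of $y$, so its recorded paths contain $y$. This proves the claim.

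*Rerouting.* Round $g$ by Lemma 1. The flow from $x$ to the sink is the number of new boxes anchored at $x$, so rounding preserves it. Decompose the rounded flow into paths, and give each new box a path ending at its anchor as its route. Property (2) persists, because an anchor precedes everything in its box.

A tensor $y$ with $s(y)>q$ cannot follow an anchor, so truncation at anchors did not remove it from any route. Only rounding affects $\tau(y)$, and it loses less than $q$. This gives (3) for stage $2q$.

*Placing.* By the claim, each tensor of size $q$ lies on the route of a new box. Place it in one such box, across the whole length. The tensors placed in one box form a chain and precede its earlier contents, so the placement is valid.

Now delete the tensors of size $q$ from all routes. A tensor remaining on a route is larger than, and comparable to, each tensor just placed in that box. By monotonicity it precedes them. Hence (1) and (2) hold for stage $2q$.

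After the last stage, concatenate the boxes. ∎

## Appendix B: Proof of Theorem 4

Fix a plan of length $M$. In each round, designate one layer for each size in $S$. Give a designated tensor of size $s_i$ the *value* $s_i-s_{i-1}$. The total value is $T\rho W$, where $\rho=\rho(S)$.

Sort the designated tensors of size $s$ into buckets according to $\lfloor\text{offset}/(\varepsilon s)\rfloor$. Offsets are at most $M-s$, so there are at most $M/(\varepsilon s)$ buckets. Tensors in one bucket overlap, so they form a chain and belong to different rounds.

Call a designated tensor *inner* if it is neither first nor last in its bucket. The others have total value at most

$$\sum_i(s_i-s_{i-1})\frac{2M}{\varepsilon s_i}=\frac{2\rho M}{\varepsilon}.$$

For an inner tensor $x$, let $x^-\prec x\prec x^+$ be its neighbors in the bucket. Its *core* is $I(x^-)\cap I(x)\cap I(x^+)$, which has length at least $(1-\varepsilon)s(x)$. The unique path from $x^-$ to $x^+$ contains $x$ and crosses the whole round of $x$. Call its part in that round the *trace* of $x$.

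Suppose that inner tensors $x$ and $z$ of the same round have intersecting cores. Then $x^-,x^+,z^-,z^+$ share an address, so they lie on one directed path. By uniqueness, this path contains both the path from $x^-$ to $x^+$ and the path from $z^-$ to $z^+$. Hence $x$ and $z$ have the same trace.

Group the inner tensors of one round by trace. A group has at most one tensor of each size, so its total value is at most the size of its largest member. The largest members of different groups have disjoint cores. The inner tensors of a round therefore have total value at most $M/(1-\varepsilon)$. Summing over the rounds gives

$$T\rho W\le\frac{TM}{1-\varepsilon}+\frac{2\rho M}{\varepsilon}.$$

Divide by $T\rho M$. ∎

## Appendix C: Proof of Theorem 7

**Problem Setting.** We may take $C\ge2$ to be an integer. Put $K=4C$ and $T=16(C+1)$. Below, a constant is a quantity bounded in terms of $C$.

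A Label Cover instance is a biregular bipartite graph $(U,Y,E)$ with a map $\pi_{uv}:\Sigma\to\Sigma'$ on each edge. Labels $a\in\Sigma$ at $u$ and $a'\in\Sigma'$ at $v$ satisfy the edge $uv$ if $\pi_{uv}(a)=a'$. For suitable constant degrees and alphabets, it is NP-hard to distinguish the following cases [13, 16, 17].

- **Yes:** some labeling satisfies all edges.
- **No:** every labeling satisfies at most a fraction $1/(4K)$ of the edges.

Let $\Delta$ be the degree in $Y$. We construct an operation $Q$ on weighted orders. It preserves $\operatorname{mem}\le1$ in the Yes case. In the No case, it raises any lower bound of at most $C$ by a positive constant.

### C.1 Construction

**Tests.** An *option* is a pair $(u,a)\in U\times\Sigma$. Color $Y$ with a constant number of colors so that vertices of the same color have disjoint neighborhoods. Number the neighbors of each $v$ as $v_i$, for $i\in\mathbb Z_\Delta$.

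Each color and each map $h:\Sigma'\to\mathbb Z_\Delta$ define a *test* $\varphi:U\times\Sigma\to U$. For $v$ of that color, put

$$\varphi(v_i,a)=v_{\,i+h(\pi_{v_iv}(a))}.$$

For all other $u$, put $\varphi(u,a)=u$. There are constantly many tests. Under each test, a vertex has at most $d=\Delta|\Sigma|$ preimages. Assign these preimages distinct *axes* in $\{1,\dots,d\}$.

A *clash at $v$* consists of $K$ options at distinct neighbors of $v$ whose labels have distinct projections to $v$. Some test of the color of $v$ sends all of them to $v_0$: choose $h$ to take the value $-i$ on the projection coming from $v_i$. Fix one such test for each clash.

**Skeleton.** Let $m$ and $N$ be constants chosen below. Put $b=NK^{d-1}$ and $L=|U|b$. List every test $m$ times, obtaining $\varphi_1,\dots,\varphi_\Lambda$.

The skeleton has $T$ rounds. Each is a *block layer* followed by $\Lambda$ *slot layers*, and one more block layer ends the skeleton.

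- In a block layer, each $u\in U$ owns $b$ *blocks* of size 1.
- In a slot layer, each $u$ owns $N$ *grids* $\{1,\dots,K\}^d$. Their points are *slots* of size $1/K$.

Every layer has total size $L$.

For each round and each option $o=(u,a)$, create $b$ *lanes*. A lane visits the following stations in order:

1. a block of $u$ in this round;
2. for $t=1,\dots,\Lambda$, a line of $K$ slots in slot layer $t$, lying in a grid of $\varphi_t(o)$ and parallel to the axis of $o$;
3. a block of $u$ in the next block layer.

At each position there are exactly $b$ possible stations. Match them to the $b$ lanes by a uniformly random bijection, with all bijections independent. Add arcs from every element of each station of a lane to every element of its next station. Order the skeleton by reachability.

To obtain $Q(P)$, replace each slot by a copy of $P$ scaled by $1/K$, whose tensors inherit the relations of the slot. Finally divide all sizes by $L$. We argue throughout before this last division.

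### C.2 Choosing the Bijections

The *incidence graph* joins each lane to the blocks and grids that it visits. Put

$$p=\frac1{3|\Sigma|},\qquad \gamma=\tfrac12(p/2)^{K^d},\qquad m=\lceil8K^{2d}/\gamma^2\rceil.$$

Fix a round and a clash at $v$. Let $A_1,\dots,A_K$ be sets of this round's lanes of its $K$ options. Consider the $mN$ grids of $v_0$ in the layers that use its test. Such a grid is *full* if all $K^d$ lanes of these options that visit it belong to $\bigcup A_i$. The clash is *mixing* in this round if there are at least $\gamma mN$ full grids whenever all $|A_i|\ge pb$.

A block of $u$ in one of the $T$ rounds is *regular* if two conditions hold. First, its ball of radius $2T(\Lambda+1)$ in the incidence graph is a tree. Second, every clash containing an option of $u$ is mixing in that round.

**Lemma 2.** *For a sufficiently large constant $N$, we can choose the bijections in deterministic polynomial time so that at most $TL/8$ of the $TL$ blocks in the rounds are irregular.*

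***Proof of Lemma 2.*** Fix sets with $|A_i|\ge pb$. For $N\ge2/p$, a grid is full with probability at least $(p-1/N)^{K^d}\ge2\gamma$. The number of full grids depends on $Km$ bijections, and a transposition in one of them changes it by at most 2. Expose their $Kmb$ values one at a time. By Azuma's inequality, the number is below $\gamma mN$ with probability at most

$$\exp\Bigl(-\frac{(\gamma mN)^2}{8Kmb}\Bigr)\le e^{-Kb}.$$

There are at most $2^{Kb}$ choices of the sets. Hence a clash fails to be mixing with probability at most $(2/e)^{Kb}$. The number of clashes involving $u$ is bounded independently of $N$.

The degrees of the incidence graph are also bounded independently of $N$. Exploring a ball of the stated radius thus exposes boundedly many values of the bijections. Each exposed value leads to a previously seen vertex with probability $O(1/N)$. So for a large constant $N$, each block is irregular with probability at most $1/8$.

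The regularity of a block of $u$ depends only on the bijections of options within constant distance of $u$ in the Label Cover graph. There are constantly many of these, each with $b!$ possible values. The method of conditional expectations therefore runs in polynomial time. ∎

### C.3 The Yes Case

**Lemma 3.** *In the Yes case, $\operatorname{mem}(P)\le1$ implies $\operatorname{mem}(Q(P))\le1$.*

***Proof of Lemma 3.*** Take a satisfying labeling $a$, and keep the lanes of the options $(u,a(u))$. Each test maps these options bijectively to $U$, since it cyclically shifts each neighborhood of its color and fixes all other vertices. The kept lanes therefore partition every layer. They join across rounds into $L$ tracks.

Give each track a unit interval. Its blocks use the whole interval, and the $K$ slots of each of its lines use disjoint parts of length $1/K$. Each part holds a plan for the scaled copy of $P$. Different stations of a track are completely ordered, so this is a plan of length $L$. ∎

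### C.4 The No Case

**Lemma 4.** *Put $\delta=\gamma/(48\Delta\Lambda)$. In the No case, $\operatorname{mem}(P)\ge\mu$ with $0<\mu\le C$ implies $\operatorname{mem}(Q(P))\ge\mu+\delta$.*

***Proof of Lemma 4.*** Consider a plan of length $M$. We may assume $M\le(C+1)L$.

The copy of $P$ in a slot occupies addresses of total length at least $\mu/K$, since deleting the gaps leaves a plan for that copy. Let the slot *mark* exactly $\mu/K$ of these addresses. Within one slot layer the marks are disjoint and have total length $\mu L$. It therefore suffices to find a slot layer that leaves at least $\delta L$ of $[0,M)$ unmarked.

Sort the blocks into buckets according to $\lfloor2\cdot\text{offset}\rfloor$. Each bucket is a chain. If $x$ is not last in its bucket, let $x^+$ be the next block, and call $I(x)\cap I(x^+)$ the *core* of $x$. The core has length at least $1/2$.

At most $2M\le TL/8$ blocks are last. By Lemma 2, some round has at least $3L/4$ regular blocks with cores. Fix this round and these blocks. Their cores are disjoint. A slot $z$ of this round can mark an address in the core of $x$ only if $x\prec z\prec x^+$.

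Take a directed path from $x$ to $x^+$ in the skeleton. Choose a lane containing each arc, and group consecutive arcs with the same lane. The result is a walk in the incidence graph that alternates between lanes and the blocks or grids at which they begin or end their part of the path. Consecutive lanes differ, and consecutive junctions lie in different layers, so the walk does not backtrack. Its length is at most $2T(\Lambda+1)$. Since $x$ is regular, every path from $x$ to $x^+$ gives the same walk. There are two possibilities.

- The walk leaves its first lane at a grid, in slot layer $t$. Call $x$ *diverted*. The two lanes use distinct lines of that grid, which share at most one slot. So only one slot of layer $t$ lies between $x$ and $x^+$. This layer leaves at least $1/2-\mu/K\ge1/4$ of the core unmarked.
- The walk stays on its first lane until the next block layer. Say that $x$ *follows* that lane. In this round, only slots of that lane can mark its core.

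If at least $L/12$ blocks are diverted, some layer leaves at least $L/(48\Lambda)\ge\delta L$ unmarked, and we are done.

Otherwise at least $2L/3$ blocks follow lanes. Then at least half of the vertices $u$ have at least $b/3$ such blocks. Give each of these vertices a label $a(u)$ such that at least $pb$ lanes of $(u,a(u))$ are followed.

At least a quarter of the vertices of $Y$ receive $K$ distinct projections from labeled neighbors. If not, by biregularity, more than a quarter of the edges would join a labeled vertex to a vertex receiving fewer than $K$ projections. Choosing the most frequent projection at each such vertex would satisfy more than a fraction $1/(4K)$ of the edges.

Each of these vertices of $Y$ yields a clash among the chosen options. The clash is mixing, because its vertices own regular blocks in this round. Taking the sets $A_i$ to be the followed lanes gives at least $\gamma mN$ full grids. Different vertices of $Y$ give different grids, since a layer has one color and neighborhoods of that color are disjoint.

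A full grid is visited by $K^d$ followed lanes, whose cores have total length at least $K^d/2$. In its layer, only its own slots can mark these cores, and they mark at most $K^d\mu/K\le K^d/4$. So at least $K^d/4$ stays unmarked. Different grids of one layer involve different lanes, and hence disjoint cores.

Since $|Y|\ge|U|/\Delta$, the unmarked length summed over the $\Lambda$ layers is at least

$$\frac{|Y|}4\cdot\gamma mN\cdot\frac{K^d}4\ge\frac{\gamma L}{16\Delta}.$$

Some layer therefore leaves at least $\delta L$ unmarked. ∎

***Proof of Theorem 7.*** Start with one tensor of size 1 and apply $Q$ exactly $\lceil C/\delta\rceil$ times. Each application multiplies the number of tensors by $O(|U|)$, so the reduction takes polynomial time.

In the Yes case, Lemma 3 gives a plan of length 1. A block layer is an antichain of total size 1, so $\operatorname{mem}=W=1$. In the No case, Lemma 4 gives $\operatorname{mem}\ge\min(C,1+i\delta)$ after $i$ applications, and hence $\operatorname{mem}\ge C$ at the end. ∎
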